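Claude

*Autonomous unpublished manuscript*

Statistics

# The finite-sample price of merging information in the density ratio model

**Abstract**

In the $m$-sample density ratio model, merging the samples is known to help asymptotically. We ask what can be guaranteed at a fixed sample size. For any positive weight function continuous in its parameter, we give a merging rule that inflates the mean square error of every linear statistic, about any target, by a factor of at most $1+\varepsilon$. This holds for all baselines, parameters and sample sizes.

We then take a fixed number of samples of comparable sizes, with total size $n$. For smooth bounded log-weights on a compact convex parameter set, the rule is semiparametrically efficient at regular points if $\varepsilon\to0$ and $n\varepsilon/\log^6n\to\infty$. If $n\varepsilon\to0$, no estimator with this guarantee is efficient at a regular point of nonzero curvature. For exponential tilts with a bounded statistic satisfying Cramér's condition, every $\varepsilon=e^{-o(n)}$ is compatible with efficiency. Finally, for exponential tilts with a bounded statistic whose nonzero linear combinations are atomless, the MISE of the classical projection estimator can be uniformly improved, at the same truncation, only if the parameter set is bounded. In that case we construct such an improvement.

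**Résumé**

**Le prix de la fusion d'informations à taille d'échantillon finie.** Dans le modèle à rapport de densités, nous construisons des estimateurs fusionnés dont l'erreur quadratique ne dépasse jamais $1+\varepsilon$ fois celle des estimateurs empiriques. Nous étudions, sous des conditions de régularité, les valeurs de $\varepsilon$ compatibles avec l'efficacité.

## Version française abrégée

Nos estimateurs sont des moyennes sur les réaffectations des observations qui changent peu la vraisemblance. Ils perdent au plus un facteur $1+\varepsilon$ (Théorème 4.1) et sont efficaces sous des conditions de régularité (Théorème 4.2). Pour un poids régulier de courbure non nulle, le seuil est $\varepsilon=1/n$, à des logarithmes près (Théorème 4.4). Pour un poids exponentiel dont la statistique est bornée et de projections sans atome, l'estimateur par projection classique est admissible, à troncature fixée, dès que l'ensemble des paramètres n'est pas borné (Théorème 4.5).

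## 1. Introduction

Consider $m\ge2$ independent samples $x_{i1},\dots,x_{in_i}$ in a standard Borel space, whose laws are linked by

$$dG_i=\frac{w(\cdot,\theta_i)}{\int w(\cdot,\theta_i)\,dG_m}\,dG_m,\qquad i=1,\dots,m-1. \tag{1}$$

The weight $w>0$ is known and continuous in $\theta_i\in\Theta\subset\mathbb R^d$. The baseline $G_m$ and $\theta=(\theta_1,\dots,\theta_{m-1})$ are unknown. This is the density ratio model of [1,11], with the intercept written as a normalizing constant. Put $n=\sum n_i$ and $Gf=\int f\,dG$, and let $\mathbb G_i$ be the empirical law of sample $i$.

The model is used because merging is expected to lower the variance without adding bias. Aubin and Leoni-Aubin [1, Proposition 4.3] state this as a strict inequality between the mean integrated square errors (MISE) of a merged and a classical projection estimator. They give no proof, and their conclusion reads the inequality asymptotically. We study it for finite samples.

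**Definition 1.1.** An estimator $(\hat G_1,\dots,\hat G_m)$, made of probability measures and possibly randomized, is *$\varepsilon$-safe* if

$$\mathbb E\Big(\sum_i\hat G_if_i-\tau\Big)^2\le(1+\varepsilon)\,\mathbb E\Big(\sum_i\mathbb G_if_i-\tau\Big)^2 \tag{2}$$

for every $(G_m,\theta)$ in model (1), all $f_i\in L^2(G_i)$ and every target $\tau\in\mathbb R$.

Since $\tau$ is arbitrary, (2) covers the pointwise and integrated risks of kernel and projection estimators with any fixed smoothing parameter. It also controls bias. If $\beta=\mathbb E\hat G_if-G_if$, the choice $\tau=G_if-\beta/\varepsilon$ gives

$$\beta^2\le\varepsilon\operatorname{Var}(\mathbb G_if). \tag{3}$$

The empirical likelihood estimator can fail to be $\varepsilon$-safe for every finite $\varepsilon$ (Example 3.1). We show that safety and efficiency are nevertheless compatible, at a price that depends on the curvature of $w$. For instance, take a baseline with a density on $[0,1]$ and parameters inside $\Theta=[0,1]$.

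- For $w=e^{\theta x}$, efficiency is possible with $\varepsilon=e^{-\sqrt n}$.
- For $w=1+\theta x$, the threshold for efficiency is $\varepsilon=1/n$, up to logarithms. With $\varepsilon=e^{-\sqrt n}$, no first-order gain is possible for any mean $G_if$, $i<m$.

Section 2 sets up conditional inference and proves two lemmas. Section 3 reviews earlier work and defines the estimators. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2. Conditional inference in the density ratio model

List the pooled data in random order as $t=(t_1,\dots,t_n)$, and let $Y_\nu$ be the index of the sample that $t_\nu$ came from. Let $\mathcal Y$ be the set of labellings $y\in\{1,\dots,m\}^n$ using label $i$ exactly $n_i$ times. Given $t$, the law of $Y$ is free of $G_m$:

$$P_\theta(y)=\frac{e^{\ell_y(\theta)}}{\sum_{y'\in\mathcal Y}e^{\ell_{y'}(\theta)}},\qquad \ell_y(\theta)=\sum_{\nu:\,y_\nu<m}\log w(t_\nu,\theta_{y_\nu}).$$

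In asymptotic statements, $m$, $w$, $G_m$ and $\theta$ are fixed and $n_l/n\to\rho_l>0$. Positive constants $c,C$ may depend on these. We use two sets of conditions.

**(R)** $\Theta$ is compact and convex. The function $\log w$ is three times continuously differentiable in its parameter, and it and these derivatives are uniformly bounded. Each $\theta_l$ is interior to $\Theta$, and
$$\operatorname{Var}_{G_m}\{\log w(\cdot,\vartheta)-\log w(\cdot,\theta_l)\}\ge c|\vartheta-\theta_l|^2,\qquad\vartheta\in\Theta.$$

**(E)** $w(x,\vartheta)=e^{\vartheta\cdot T(x)}$ with $T$ bounded, $\Theta$ is arbitrary, and Cramér's condition $\limsup_{|u|\to\infty}|G_me^{\mathrm iu\cdot T}|<1$ holds.

The last condition in (R) amounts to identifiability and nonsingular information, and it allows discrete baselines. In both cases $w_l=dG_l/dG_m$ is bounded away from $0$ and $\infty$, and $T_l=\nabla\log w(\cdot,\theta_l)$ is bounded with nonsingular covariance.

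*The efficiency bound.* Fix $i$ and a function $f$ with $|f|\le1$, and put $f_l=f\,1_{\{l=i\}}/\rho_i$. Minimize $\sum_l\rho_lG_lr_l^2$, where
$$r_l=f_l-\varphi-\alpha_l-\beta_l\cdot T_l\quad(l<m),\qquad r_m=f_m-\varphi,$$
over $\varphi\in L^2(G_m)$ and the coefficients $\alpha_l,\beta_l$. The normal equations are

$$\sum_{l\le m}\rho_lw_lr_l=0,\qquad G_lr_l=0,\quad G_l(r_lT_l)=0\quad(l<m). \tag{4}$$

The coefficients are bounded uniformly in $f$, because the covariances are nonsingular. Solving the first equation for $\varphi$ shows that $\varphi$ and the $r_l$ are uniformly bounded too. By (4),

$$\mathbb G_if-G_if=F^*+\sum_{l<m}\rho_l\{\mathbb G_lr_l-\mathbb G_m(w_lr_l)\},\qquad F^*=\sum_{l\le m}\rho_l(\mathbb G_l-G_l)(f_l-r_l). \tag{5}$$

The functions $f_l-r_l$ form the projection of $(f_l)$ on the tangent space of the model. Hence an estimator of $G_if$ is efficient when its error is $F^*+o_P(n^{-1/2})$; see [4]. The efficient variance is

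$$v(f)=\operatorname{Var}_{G_i}(f)/\rho_i-\sum_l\rho_lG_lr_l^2. \tag{6}$$

*Pairs.* Fix $l<m$ and let $N=\min(n_l,n_m)$. For $b\le N$, list the pair $(x_{lb},x_{mb})$ in random order as $(s_b,s_b')$. Put $\xi_b=1$ if $s_b$ came from sample $l$, and $\xi_b=0$ otherwise. Let $\mathcal G$ be generated by the $(s_b,s_b')$ and the unpaired observations. Given $\mathcal G$, the $\xi_b$ are independent Bernoulli variables with means
$$\pi_b=\frac{w_l(s_b)}{w_l(s_b)+w_l(s_b')}\in[c,1-c].$$

**Lemma 2.1.** *Under (R), with probability tending to one,*
$$\log\frac{P_\vartheta(Y)}{P_\theta(Y)}\le C\log n-cn|\vartheta-\theta|^2\qquad\text{for all }\vartheta\in\Theta^{m-1}.$$

**Proof.** Fix $\vartheta$ and form the pairs for an index $l$ maximizing $|\vartheta_l-\theta_l|$. Let $L$ be the likelihood ratio of $(G_m,\vartheta)$ to $(G_m,\theta)$. Let $\mathcal T\subset\mathcal G$ be generated by the pooled empirical law. Then
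$$\frac{P_\vartheta(Y)}{P_\theta(Y)}=L_1L_2,\qquad L_1=\frac{L}{\mathbb E[L\mid\mathcal G]},\qquad L_2=\frac{\mathbb E[L\mid\mathcal G]}{\mathbb E[L\mid\mathcal T]},$$
and $\mathbb EL_2=1$.

The factor $L_1$ is a product of $N$ i.i.d. likelihood ratios between Bernoulli laws. Their log-odds are bounded and differ by $\eta(s_b)-\eta(s_b')$, where $\eta=\log w(\cdot,\vartheta_l)-\log w(\cdot,\theta_l)$. Thus $\mathbb EL_1^{1/2}\le(1-c\operatorname{Var}_{G_m}\eta)^N$. By Cauchy–Schwarz,
$$\mathbb E(L_1L_2)^{1/4}\le e^{-cn|\vartheta-\theta|^2}.$$
Apply Markov's inequality on a $1/n$-net of $\Theta^{m-1}$, which has polynomial size. The bound extends to all $\vartheta$ because $\log P_\vartheta(y)$ is $Cn$-Lipschitz in $\vartheta$. □

*Rounding.* For a vector or matrix $x$, define coordinatewise
$$[x]_\sigma=\sigma(\lfloor x/\sigma+U\rfloor-U),$$
where the shift $U$ has independent uniform coordinates on $[0,1)$ and is independent of the data. Then $[x]_\sigma$ determines $U$, and $x-[x]_\sigma$ is uniform on a cube of side $\sigma$, independently of the data. Moreover,

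$$\mathbb P([x]_\sigma\ne[x']_\sigma)\le|x-x'|_1/\sigma. \tag{7}$$

The next lemma shows that the inefficient part of (5) disappears on conditioning, even when the rounding is very fine.

**Lemma 2.2.** *Let $l<m$ and $Z=[\sum_jT^\circ(x_{lj})]_\sigma$, where $T^\circ$ is nonrandom and may depend on $n$. Assume one of the following:*

- *(R) holds, $\sup|T^\circ-T_l|\to0$ and $\sigma=\log n$;*
- *(E) holds, $T^\circ=T$, $\sigma\le1$ and $\log(1/\sigma)=o(n)$.*

*Let $\mathcal F_l$ be generated by $Z$, the pooled empirical law and the samples other than $l$ and $m$. If $r=r^{(n)}$ is uniformly bounded, $G_lr=0$ and $G_l(rT_l)=0$, then*
$$\mathbb E\big|\mathbb E[\mathbb G_lr-\mathbb G_m(w_lr)\mid\mathcal F_l]\big|=o(n^{-1/2}).$$

**Proof.** Put $\kappa(x,x')=r(x)-w_l(x')r(x')/w_l(x)$ and $K=\sum_{b\le N}\kappa(x_{lb},x_{mb})$. Permutations within samples $l$ and $m$ preserve $\mathcal F_l$. So $K/N$ has the same conditional mean as
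$$(\mathbb G_l\otimes\mathbb G_m)\kappa=\mathbb G_lr-\mathbb G_m(w_lr)\,\mathbb G_l(1/w_l)=\mathbb G_lr-\mathbb G_m(w_lr)+O_{L^2}(1/n).$$
It therefore suffices to prove $\mathbb E|\mathbb E[K\mid\mathcal G,Z]|=o(\sqrt N)$.

Since $w_l(x)\kappa(x,x')$ is antisymmetric, each term of $K$ has mean zero given $\mathcal G$. Hence $K=\sum_bc_b(\xi_b-\pi_b)$, where $c_b$ is a bounded function of $(s_b,s_b')$. Put
$$z_b=T^\circ(s_b)-T^\circ(s_b'),\qquad v_b=\pi_b(1-\pi_b),\qquad V=\sum_b\xi_bz_b.$$
From $T^\circ(x_{lb})=T^\circ(s_b')+\xi_bz_b$ we get

$$\mathbb E[c_bv_bz_b]=\mathbb E[\kappa(x_{lb},x_{mb})T^\circ(x_{lb})]=G_l(rT^\circ)\to0. \tag{8}$$

Given $\mathcal G$, observing $Z$ amounts to observing $V$ with uniform noise of width $\sigma$. Let $\zeta$ be an independent standard Gaussian vector and $\sigma'=\sigma(\log n)^{-1/4}$. Adding $\sigma'\zeta$ changes the law of the noise by $o(1)$ in total variation. This changes $\mathbb E|\mathbb E[K\mid\mathcal G,Z]|$ by $o(\sqrt N)$. Removing the uniform noise afterwards can only increase that quantity. So it remains to show $\mathbb E\|p\|_1=o(\sqrt N)$, where $p$ is the density of the signed measure $\mathbb E[K;\,V+\sigma'\zeta\in\cdot\mid\mathcal G]$.

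Write
$$\phi_b=1-\pi_b+\pi_be^{\mathrm iu\cdot z_b},\qquad \psi_b=c_bv_b(e^{\mathrm iu\cdot z_b}-1),\qquad \chi=\mathbb E|\phi_1|^2=1-2\mathbb E[v_1(1-\cos u\cdot z_1)].$$
The Fourier transform of $p$ is $\hat p(u)=e^{-\sigma'^2|u|^2/2}\sum_b\psi_b\prod_{b'\ne b}\phi_{b'}$. The pairs are i.i.d., so
$$\mathbb E|\hat p(u)|^2=e^{-\sigma'^2|u|^2}\big\{N\chi^{N-1}\mathbb E|\psi_1|^2+N(N-1)\chi^{N-2}|\mathbb E\psi_1\bar\phi_1|^2\big\}.$$

On a small fixed ball $|u|\le u_0$ we have $\chi\le e^{-c|u|^2}$ and $\mathbb E|\psi_1|^2\le C|u|^2$. By (8), $|\mathbb E\psi_1\bar\phi_1|\le o(1)|u|+C|u|^2$. The integral over this ball is thus $o(N^{1-d/2})$.

Outside the ball, the integral is at most $CN^2e^{-c\log^{3/2}n}$ under (R). Under (E), Cramér's condition gives $\sup_{|u|>u_0}\chi<1$, and the integral is at most $CN^2e^{-cN}\sigma'^{-d}$. In both cases $\mathbb E\|p\|_2^2=o(N^{1-d/2})$.

Now use Cauchy–Schwarz on the ball of radius $A\sqrt N$ around $\mathbb E[V\mid\mathcal G]$, and Cauchy–Schwarz with Chebyshev's inequality outside it:
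$$\mathbb E\|p\|_1\le A^{d/2}\,o(\sqrt N)+C\sqrt N/A.$$
Let $n\to\infty$ and then $A\to\infty$. □

## 3. New semiparametric density estimators

Refs. [8] and [11] smooth the empirical likelihood estimator by kernels, and [1] does so by projection. Ref. [12] proves the efficiency of maximum likelihood in such biased sampling models. Ref. [6] quantifies the gain for quantiles, and [7,16] consider a very large auxiliary sample. These comparisons are asymptotic. Ref. [5] obtains a finite-sample gain of Stein type from a second sample, but in Gaussian linear regression. We know of no earlier efficient estimator in model (1) with a guarantee such as (2). The usual one has none.

**Example 3.1.** Take $m=2$, $n_1\ge2$, $w=e^{\theta x}$, $\Theta=\mathbb R$ and $\theta=1$. Let $G_2$ have masses proportional to $1,e^{-1},e^{-s}$ at $0,1,s$, where $s\ge2$. Then $G_1$ is uniform on these points. With probability bounded below as $s\to\infty$, sample 2 contains only ones, while sample 1 contains one $s$ and otherwise zeros.

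On this event the logistic fit $\hat\pi$ of the probability of label 2 exists. The empirical likelihood estimator of $G_2$ gives mass $\hat\pi(t_\nu)/n_2$ to each $t_\nu$ and has mean 1. Its total masses therefore satisfy $p_0=(s-1)p_s$. Monotonicity of $\hat\pi$ gives $p_1\le n_2\max(p_0,p_s)$, so $p_s\ge1/\{(n_2+1)s\}$. For large $s$, its mean square error for $G_2\{s\}$ is at least $c/s^2$, against at most $e^{-s}$ for $\mathbb G_2\{s\}$. The ratio is unbounded at these fixed sample sizes.

Rao–Blackwellization would be exactly safe. For continuous data, however, the sufficient statistic usually determines $Y$, and nothing is gained. Refs. [2,3] meet the same obstacle in testing and condition on approximately sufficient statistics. We borrow that idea. Our summaries come from the classical theory of asymptotic sufficiency [14,15]. The additional ingredient is a check, made on the data, that turns approximate sufficiency into the uniform multiplicative bound (2).

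Fix $\varepsilon\in(0,1]$. Using only $t$ and independent randomization, choose measurably a partition of $\mathcal Y$ into $M$ nonempty cells, and a probability $Q_{\mathcal C}$ on each cell $\mathcal C$. Call $\mathcal C$ *certified* if, for every $\vartheta\in\Theta^{m-1}$, at least one of the following holds:

$$\text{(a)}\quad\sum_{y\in\mathcal C}\frac{Q_{\mathcal C}(y)^2}{P_\vartheta(y\mid\mathcal C)}\le1+\frac\varepsilon2,\qquad\qquad\text{(b)}\quad P_\vartheta(\mathcal C)\le\frac{\varepsilon}{2mnM}\,\min_{\nu,i}P_\vartheta(Y_\nu=i).$$

By continuity, a countable dense set of $\vartheta$ suffices. Let $\mathbb G_i^y=n_i^{-1}\sum_{\nu:y_\nu=i}\delta_{t_\nu}$, and let $\mathcal C$ be the cell of the observed labelling. Our estimator is

$$\hat G_i=\begin{cases}\sum_{y\in\mathcal C}Q_{\mathcal C}(y)\,\mathbb G_i^y&\text{if $\mathcal C$ is certified,}\\[2pt] \mathbb G_i&\text{otherwise.}\end{cases} \tag{9}$$

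We use two partitions. Each rounded quantity has its own shift, common to all $y$.

*Partition for (E).* Let $S(y)=(\sum_{\nu:y_\nu=l}T(t_\nu))_{l<m}$. The cells are the level sets of $[S(y)]_{\varepsilon/n}$, and $Q_{\mathcal C}$ is uniform.

*Partition for (R).* Put $h=n^{-1/2}\log n$. Let $\hat\theta(y)$ be the lexicographically first maximizer of $P_\vartheta(y)$. Let $\tilde\theta=\tilde\theta(y)$ be the point of $\Theta^{m-1}$ nearest to $[\hat\theta(y)]_h$. Let $\Gamma_n$ consist of the first $\lceil\sqrt{\log n}\rceil$ terms of a fixed dense sequence in $\Theta^{m-1}$. The cells are the level sets of

$$y\mapsto\Big(\tilde\theta,\ [\nabla\ell_y(\tilde\theta)]_{\log n},\ [\nabla^2\ell_y(\tilde\theta)]_{nh},\ \big([\nabla^2\ell_y(\gamma)]_{nh}\big)_{\gamma\in\Gamma_n}\Big), \tag{10}$$

and $Q_{\mathcal C}=P_{\tilde\theta}(\cdot\mid\mathcal C)$.

For density estimation, suppose as in [1] that $g_i=dG_i/d\mu\in L^2(\mu)$, with $\mu$ finite. Let $(e_j)$ be a uniformly bounded orthonormal basis and $a_j=G_ie_j$. The classical and the merged projection estimators are

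$$\bar g_i=\sum_{j\le k}(\mathbb G_ie_j)\,e_j,\qquad\hat g_i=\sum_{j\le k}(\hat G_ie_j)\,e_j.$$

## 4. Finite-sample and asymptotic results

**Theorem 4.1.** *In model (1), for any sample sizes, any partition and any laws $Q_{\mathcal C}$, the estimator (9) is $\varepsilon$-safe. Neither (R) nor (E) is needed.*

**Proof.** By adding constants to the $f_i$, we may assume that $\tau=0$ and that the $G_if_i$ are all equal. Put $L(y)=\sum_i\mathbb G_i^yf_i$. Then

$$\sum_iG_if_i^2\le n\,\mathbb EL(Y)^2. \tag{11}$$

Condition on $t$ and on the randomization. Uncertified cells leave the risk unchanged. On a certified cell satisfying (a) at the true $\theta$, Cauchy–Schwarz gives
$$(Q_{\mathcal C}L)^2\le(1+\varepsilon/2)\sum_yP_\theta(y\mid\mathcal C)L(y)^2.$$
The remaining cells, at most $M$ in number, satisfy (b) at $\theta$. Since $(Q_{\mathcal C}L)^2\le m\sum_in_i^{-1}\sum_\nu f_i(t_\nu)^2$, they contribute at most
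$$\frac\varepsilon{2n}\sum_i\frac1{n_i}\sum_\nu P_\theta(Y_\nu=i)f_i(t_\nu)^2.$$
The expectation of this is $\frac{\varepsilon}{2n}\sum_iG_if_i^2$. Now apply (11). □

Theorem 4.1 would be empty if cells were seldom certified, or were too small for averaging to help. The next result excludes both possibilities.

**Theorem 4.2.** *Let $\varepsilon=\varepsilon_n\to0$. Assume either (R) and $n\varepsilon_n/\log^6n\to\infty$, or (E) and $\log(1/\varepsilon_n)=o(n)$. With the corresponding partition, for every $i$,*

$$\sup_{|f|\le1}\ n\,\mathbb E\big(\hat G_if-G_if-F^*\big)^2\longrightarrow0. \tag{12}$$

**Proof.** *Step 1: under (E), the observed cell $\mathcal C$ is certified with probability tending to one.*

If $|\vartheta|_1\le n/4$, then $\ell_y(\vartheta)=\vartheta\cdot S(y)$ varies by at most $\varepsilon/4$ over $\mathcal C$. As $e^{\varepsilon/4}\le1+\varepsilon/2$, (a) holds.

For larger $\vartheta$, use the uniform law of large numbers. With probability tending to one,
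$$\sum_{b\le N}\big(u\cdot\{T(x_{mb})-T(x_{lb})\}\big)_+\ge cn$$
for all unit vectors $u$ and all $l<m$. Indeed the summands have a positive mean, continuous in $u$, because $G_l$ and $G_m$ are equivalent and $u\cdot T$ is not constant.

Choose $l$ maximizing $|\vartheta_l|$, and swap the labels in every pair where this increases $\ell(\vartheta)$. The total increase is at least $cn|\vartheta|$. One more swap gives $t_\nu$ any prescribed label $i$, at a cost of at most $C|\vartheta|$. Consequently, for large $n$,
$$P_\vartheta(\mathcal C)\le m^ne^{-cn|\vartheta|}\min_{\nu,i}P_\vartheta(Y_\nu=i).$$
Since $M\le m^n$ and $\log(1/\varepsilon)=o(n)$, (b) holds whenever $|\vartheta|_1>n/4$.

*Step 2: the same conclusion under (R).*

Put $\theta^\circ=[\theta]_h$, using the shift of $\hat\theta$. It is independent of the data and lies in $\Theta^{m-1}$ for large $n$. Let $B$ be the event that $\tilde\theta(Y)=\theta^\circ$ and that, for each $\gamma\in\Gamma_n\cup\{\theta^\circ\}$, the matrix $\nabla^2\ell_Y(\gamma)$ has the same rounding as its mean given the shifts.

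Lemma 2.1 gives $|\hat\theta(Y)-\theta|=o_P(h)$. Each Hessian is within $C\sqrt n$ of its mean in $L^1$. By (7),
$$\mathbb P(B^c)\le o(1)+C(|\Gamma_n|+1)/\log n\to0.$$

Work on $B$ and on the event of Lemma 2.1. Let $\delta_n\to0$ be the covering radius of $\Gamma_n$. The Hessians are $Cn$-Lipschitz. So by (10) and Taylor's formula, the oscillation of $\ell_y(\vartheta)-\ell_y(\theta^\circ)$ over $y\in\mathcal C$ is at most

$$C\Delta\log n+Cn\Delta^2\{h+\min(\Delta,\delta_n)\},\qquad\Delta=|\vartheta-\theta^\circ|. \tag{13}$$

If $|\vartheta-\theta|\le h$, then $\Delta\le Ch$ and (13) is at most $Cn^{-1/2}\log^3n$. The left side of (a) equals
$$1+\sum_yP_\vartheta(y\mid\mathcal C)\Big(\frac{Q_{\mathcal C}(y)}{P_\vartheta(y\mid\mathcal C)}-1\Big)^2\le1+\frac{C\log^6n}n,$$
so (a) holds for large $n$.

If $|\vartheta-\theta|>h$, apply (13) at $\vartheta$ and at $\theta$. The oscillation of $\log(P_\vartheta/P_\theta)$ over $\mathcal C$ is then $o(n|\vartheta-\theta|^2)$, uniformly in $\vartheta$. The bound of Lemma 2.1 thus extends, with a smaller $c$, from $Y$ to every $y\in\mathcal C$. This gives $P_\vartheta(\mathcal C)\le e^{-c\log^2n}$.

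Counting the values of (10) gives $M\le e^{C\log^{3/2}n}$. A swap of two labels changes $P_\vartheta$ by a bounded factor, so $n_iP_\vartheta(Y_\nu\ne i)\le CnP_\vartheta(Y_\nu=i)$. Hence $P_\vartheta(Y_\nu=i)\ge c$, and (b) holds for large $n$.

*Step 3: reduction to a conditional mean.*

Take any sequence $f=f^{(n)}$ with $|f|\le1$, and put $F=\mathbb G_if-G_if$. The variables $F$, $F^*$ and $R=F-F^*$ have $L^4$ norms $O(n^{-1/2})$. Let $\mathcal H$ be generated by the pooled empirical law, the shifts and the rounded summary of $Y$. The order of $t$ is irrelevant, so $\mathbb E[F\mid\mathcal H]$ is the mean of $F$ under $P_\theta(\cdot\mid\mathcal C)$.

We bound the mean square of $\hat G_if-G_if-\mathbb E[F\mid\mathcal H]$ on three kinds of cells.

- Uncertified cells contribute $o(1/n)$, by Steps 1 and 2 and the $L^4$ bound.
- Certified cells satisfying (a) at $\theta$ contribute at most $(\varepsilon/2)\mathbb EF^2$, by Cauchy–Schwarz.
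- The others have total probability at most $\varepsilon/(2mn)$, and the difference is bounded.

The total is $o(1/n)$.

*Step 4: $\mathbb E[F\mid\mathcal H]=F^*+o_{L^2}(n^{-1/2})$.*

Under (R), put $T_l^\circ=\nabla\log w(\cdot,\theta_l^\circ)$ and $Z=[\nabla\ell_Y(\theta^\circ)]_{\log n}$. Under (E), put $T_l^\circ=T$ and $Z=[S(Y)]_{\varepsilon/n}$, and let $B$ be the whole space. Let $\mathcal F$ be generated by the pooled empirical law, the shifts and $Z$. Then $B\in\mathcal H$, and $\mathcal H$ and $\mathcal F$ have the same trace on $B$.

In the centred statistic $F^*$, replace the weights $\rho_l$ by $n_l/n$, then $T_l$ by $T_l^\circ$, and then $\sum_jT_l^\circ(x_{lj})$ by its rounding. Each change is $o(n^{-1/2})$ in $L^2$. The result $F^{**}$ is $\mathcal F$-measurable, so $F^{**}1_B$ is $\mathcal H$-measurable. Therefore
$$\|F^*-\mathbb E[F^*\mid\mathcal H]\|_2\le\|F^*-F^{**}1_B\|_2=o(n^{-1/2}).$$

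Apply Lemma 2.2 to each term of $R$ in (5), conditionally on all shifts except the one used in that lemma. Together with bounded convergence, this gives
$$\|\mathbb E[R\mid\mathcal H]\|_1\le\|\mathbb E[R\mid\mathcal F]\|_1+2\mathbb E|R|1_{B^c}=o(n^{-1/2}).$$
Interpolation with the $L^4$ bound gives the same order in $L^2$. □

By Jensen's inequality, both theorems remain true after averaging (9) over the shifts. Randomization is thus not essential.

**Corollary 4.3.** *For all sample sizes and all $k$,*
$$\operatorname{MISE}(\hat g_i)\le(1+\varepsilon)\operatorname{MISE}(\bar g_i).$$
*Under the conditions of Theorem 4.2, if $k\to\infty$ and $g=\sum_l\rho_lg_l$, then*
$$\operatorname{MISE}(\hat g_i)=\frac1n\int_{g>0}\Big(\sum_{j\le k}e_j^2\Big)\frac{g_i^2}{g}\,d\mu+\sum_{j>k}a_j^2+o\Big(\frac kn\Big).$$

For $\bar g_i$, the function $g_i^2/g$ is replaced by the larger function $g_i/\rho_i$.

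**Proof.** The first claim is (2), summed over $j\le k$. By (12), $\mathbb E(\hat G_ie_j-a_j)^2=v(e_j)/n+o(1/n)$ uniformly in $j$.

The tangent space is the orthogonal sum of $\{(\varphi,\dots,\varphi)\}$ and a finite-dimensional space of bounded functions. Projection on the first part gives $\varphi=fg_i/g$. So $v(f)$ differs from $\int f^2g_i^2/g\,d\mu$ by finitely many terms $\pm(\int f\zeta g_i\,d\mu)^2$ with fixed bounded $\zeta$. By Bessel's inequality, their sum over $f=e_1,e_2,\dots$ is finite. □

We now show that the different requirements on $\varepsilon_n$ under (R) and (E) belong to the problem and not to our construction.

**Theorem 4.4.** *Let $i<m$ and $q\ge2$, and let $\theta_i$ be interior to $\Theta$. Suppose that, near $\theta_i$, $\log w$ is $q+1$ times continuously differentiable in its parameter, and that it and these derivatives are uniformly bounded. Let $\hat G$ be any $\varepsilon_n$-safe estimator, with $n^{2q-3}\varepsilon_n\to0$. Then*

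$$\sqrt n\ \mathbb E|\hat G_if-\mathbb G_if|\to0 \tag{14}$$

*for every partial derivative $f$ of $\log w$ at $\theta_i$ of order $1,\dots,q$.*

*In particular, assume (R), and suppose that some second derivative is not $G_m$-almost everywhere an affine function of $T_i$. Then no $\varepsilon_n$-safe estimator is efficient if $n\varepsilon_n\to0$.*

The last hypothesis says that the tilted family has nonzero curvature in the sense of Efron [10].

**Proof.** We adapt the integration by parts behind the van Trees inequality [13]. Fix a unit vector $u$, and let $\mathbb E_s$ refer to the model with $\theta_i$ replaced by $\theta_i+su$. Put
$$\psi_s=\partial_s\log w(\cdot,\theta_i+su),\qquad D(s)=n_i(\hat G_i-\mathbb G_i)\psi_s,\qquad b(s)=\mathbb E_sD(s).$$
The score is $\Lambda_s=n_i(\mathbb G_i\psi_s-\mathbb E_s\mathbb G_i\psi_s)$, and
$$b'(s)=\mathbb E_sD'(s)+\mathbb E_s[D(s)\Lambda_s].$$
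By (3), $|\mathbb E_sD'(s)|\le C\sqrt{n\varepsilon_n}$. By (2), for every real $\tau$,
$$\mathbb E_s(\Lambda_s+D(s)+\tau)^2\le(1+\varepsilon_n)(\mathbb E_s\Lambda_s^2+\tau^2).$$
Expanding the square gives
$$\mathbb E_sD(s)^2+2b'(s)+2\tau b(s)\le\varepsilon_n(Cn+\tau^2)+C\sqrt{n\varepsilon_n}.$$

Let $\lambda(s)=\sqrt n\cos^2(\pi\sqrt n\,s/2)$ on $|s|<n^{-1/2}$. Take $\tau=\lambda'(s)/\lambda(s)$ and integrate against $\lambda$. Since $\int(\lambda b)'=0$ and $\int\lambda'^2/\lambda=\pi^2n$,
$$\int\lambda(s)\,\mathbb E_sD(s)^2\,ds\le C(n\varepsilon_n+\sqrt{n\varepsilon_n})=o(n^{2-q}).$$
On this interval, the likelihood ratio of $0$ to $s$ has second moment at most $(1+Cs^2)^{n_i}\le C$. So Cauchy–Schwarz gives
$$\int\lambda(s)\,\mathbb E_0|D(s)|\,ds=o(n^{1-q/2}).$$

By (2), $\mathbb E_0|D^{(q)}(s)|\le C\sqrt n$. We may therefore replace $D$ by its Taylor polynomial of degree $q-1$, with error $O(n^{(1-q)/2})$. All norms on polynomials of that degree in $\sqrt n\,s$ are equivalent. Hence
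$$\mathbb E_0|D^{(j)}(0)|=o(n^{1+(j-q)/2})=o(\sqrt n),\qquad 0\le j\le q-1.$$
This is (14) for directional derivatives, and polarization gives the mixed ones.

For the last claim, take $q=2$ and the second derivative $f$ in question. Its residuals $r_l$ cannot all vanish: $r_m=0$ forces $\varphi=0$, and then $r_i=0$ makes $f$ affine in $T_i$. By (14) and (6), the limit law of $\sqrt n(\hat G_if-G_if)$ has variance $\operatorname{Var}_{G_i}(f)/\rho_i>v(f)$. □

For $w=1+\theta x$ on $[0,1]$, the derivatives of $\log w$ are multiples of the powers of $x/(1+\theta x)$. With the constants, they span a dense subspace of $L^2(G_i)$. By (2), property (14) passes to $L^2$ limits. So if $\varepsilon_n$ decreases faster than every power of $n$, (14) holds for all $f\in L^2(G_i)$, as announced in Section 1.

We return to the inequality of [1]. It asks only for a smaller MISE, but it allows no factor $1+\varepsilon$.

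**Theorem 4.5.** *Let $w=e^{\vartheta\cdot T}$ with $T$ bounded. The sample sizes and $k$ are arbitrary.*

*(i) Suppose that $\Theta$ is unbounded and that $u\cdot T$ has no atom under $\mu$ for any $u\ne0$. Let $\tilde g$ be an estimator with values in the span of $e_1,\dots,e_k$. If $\operatorname{MISE}(\tilde g)\le\operatorname{MISE}(\bar g_m)$ for all bounded densities $g_m$ and all $\theta$, then $\tilde g=\bar g_m$ almost everywhere.*

*(ii) Suppose that $\Theta$ is bounded. Put $W=\exp(2\sup_{\vartheta,x}|\vartheta\cdot T(x)|)$ and $\gamma=1/(1+Wn_m)$. Compute (9) with $\varepsilon=\gamma/2$ and the partition for (E). Then $\check G_m=(1-\gamma)\hat G_m+\gamma\hat G_1$ satisfies*
$$\mathbb E(\check G_mf-G_mf)^2\le(1-\gamma/2)\operatorname{Var}(\mathbb G_mf)$$
*for all $G_m$, $\theta$ and $f\in L^2(G_m)$. Its projection estimator has a strictly smaller MISE than $\bar g_m$ whenever $\bar g_m$ has nonzero variance. Under (E), $\check G_m$ also satisfies (12).*

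**Proof.** (i) Choose $\vartheta_s\in\Theta$ with $|\vartheta_s|\to\infty$ and $\vartheta_s/|\vartheta_s|\to u$. We use only the parameters $\theta_1=\dots=\theta_{m-1}=\vartheta_s$, so the first $m-1$ samples form one auxiliary sample.

Let $e=(e_1,\dots,e_k)$. Project the coefficient vector of $\tilde g$ on a ball containing the range of $e$. Then average it over any randomization and over permutations within the two samples. These operations do not increase the risk. At constant $g_m$ they lower it strictly, unless they leave the estimator unchanged almost everywhere. It thus suffices to treat coefficient vectors $\mathbb G_me+\delta$, with $\delta$ bounded and symmetric in each sample.

Take increasing finite partitions of the sample space that generate its $\sigma$-field, with the oscillations of $T$ and $e$ on their pieces tending to zero. For $\mu^n$-almost every data vector $x=(x_1,\dots,x_n)$:

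- the numbers $u\cdot T(x_\nu)$ are linearly independent over $\mathbb Q$;
- the pieces $A_\nu\ni x_\nu$ have positive measure and are eventually disjoint;
- the average of $\delta$ over $\prod_\nu A_\nu$ tends to $\delta(x)$, by martingale convergence.

Fix such an $x$, and let $\mu_\nu$ be $\mu$ conditioned on $A_\nu$. For count vectors $\alpha$ and $\beta$, average $\delta$ over data in which sample $m$ has $\alpha_\nu$ draws from $\mu_\nu$ and the auxiliary sample has $\beta_\nu$. Along a subsequence of partitions, these finitely many averages converge to limits $\delta^*(\alpha,\beta)$. One of the limits is $\delta(x)$.

Take $G_m=\sum p_\nu\mu_\nu$ with all $p_\nu>0$. For fixed $s$, the auxiliary law is within $o(1)$, in total variation, of the mixture of the $\mu_\nu$ with weights proportional to $p_\nu e^{\vartheta_s\cdot T(x_\nu)}$. The assumed inequality and Jensen's inequality give, in the limit,

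$$\sum_\beta\binom{n-n_m}{\beta}p^\beta\exp\Big\{\vartheta_s\cdot\sum_\nu\beta_\nu T(x_\nu)\Big\}H_\beta(p)\le0, \tag{15}$$

where
$$H_\beta(p)=\sum_\alpha\binom{n_m}{\alpha}p^\alpha\Big\{|\delta^*(\alpha,\beta)|^2+2\delta^*(\alpha,\beta)\cdot\sum_\nu\Big(\frac{\alpha_\nu}{n_m}-p_\nu\Big)e(x_\nu)\Big\}.$$

Suppose $\delta^*\not\equiv0$. Among the $\beta$ with $\delta^*(\cdot,\beta)\not\equiv0$, exactly one maximizes $\sum_\nu\beta_\nu\,u\cdot T(x_\nu)$, by rational independence. Letting $s\to\infty$ in (15) gives $H_\beta(p)\le0$ for this $\beta$. By continuity this holds on the closed simplex.

We finish with the classical stepwise Bayes argument, as in [9]. Let $J$ be minimal among the supports of those $\alpha$ with $\delta^*(\alpha,\beta)\ne0$. On the face $J$ of the simplex, only vectors $\alpha$ with support exactly $J$ contribute to $H_\beta$. Integrate over this face against $\prod_{\nu\in J}p_\nu^{-1}dp$, or evaluate at the vertex if $|J|=1$. Each $\alpha$ yields a positive multiple of a Dirichlet law with mean $\alpha/n_m$. The cross terms vanish, so the integral is strictly positive. This contradiction proves $\delta(x)=0$.

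(ii) Let $G_mf=0$. Since $dG_1/dG_m\le W$,
$$\mathbb E\{(1-\gamma)\mathbb G_mf+\gamma\mathbb G_1f\}^2\le\{(1-\gamma)^2+\gamma^2Wn_m\}\frac{G_mf^2}{n_m}=(1-\gamma)\operatorname{Var}(\mathbb G_mf).$$
Theorem 4.1 multiplies this by at most $1+\gamma/2$, which gives the inequality. Summing over $e_1,\dots,e_k$ gives the claim on the MISE. Finally $|\check G_mf-\hat G_mf|\le2\gamma=O(1/n)$ for $|f|\le1$, so (12) carries over. □

## 5. Conclusions and perspectives

Under (R) or (E), the full asymptotic benefit of merging can be had together with a uniform finite-sample guarantee. For regular curved weights, the smallest relative loss compatible with efficiency is $1/n$, up to logarithms. Under (E) it is smaller than any power of $n$. For the exponential tilts of Theorem 4.5(i), some loss is unavoidable even when only the MISE is considered.

The proof of Theorem 4.1 also applies to nonlinear estimators, such as the data-driven projection estimators suggested in [1]. Averaging an $L^2(\mu)$-valued estimator $\tilde g$ over certified cells gives a MISE of at most
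$$(1+\varepsilon/2)\operatorname{MISE}(\tilde g)+\frac{\varepsilon}{2mn}\sup\|\tilde g-g_i\|^2.$$

The results have limits. All guarantees assume model (1). Theorem 4.4 uses the arbitrary targets in (2), so it is not a lower bound for the MISE alone. We have not removed the factor $\log^6n$, nor found the exact order of the smallest $\varepsilon$ under (E). Finally, (9) and its certificate involve exponentially many labellings, and we make no claim about fast computation.
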